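# An Interior Point Decomposition Method for Multistage Stochastic Convex Programs with Õ(d³) Operations per Node and per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multistage stochastic convex programs on a scenario tree with $N$ nodes and at most $d$ variables per node. Chen and Mehrotra showed that $O(\sqrt{\tilde\vartheta}\ln(\mu^0/\epsilon))$ first stage Newton iterations suffice, where $\tilde\vartheta$ is the sum of the complexity values of the node barriers and each iteration solves the later stages exactly. We show that, given a policy near the central path at $\mu^0$, a feasible $\epsilon$-optimal policy can be found deterministically in $\tilde O(Nd^3\ln(\mu^0/\epsilon))$ real arithmetic operations. The method uses one barrier Hessian per node and $\tilde O(Nd\ln(\mu^0/\epsilon))$ barrier gradients and domain tests, and it solves no centering problem. With classical dense linear algebra, this is the work of polylogarithmically many Newton iterations per digit, in place of $\sqrt{\tilde\vartheta}$. A corresponding bound holds without barriers, given separation oracles and a strictly feasible policy with known inner and outer radii.

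## 1 Introduction

We study the total work needed to solve a multistage stochastic convex program to high accuracy. Let the scenario tree have $N$ nodes, and let $v^-$ be the parent of node $v$. The problem is

$$
\min\ \sum_v c_v^Tx_v\qquad \text{s.t.}\quad x_v\in G_v,\quad Q_vx_v=q_v+T_vx_{v^-}\quad\text{for all } v. \tag{1}
$$

Here $G_v\subset\mathbb R^{d_v}$, $1\le d_v\le d$, is compact and convex with non-empty interior. Each $Q_v$ has full row rank, and the term $T_vx_{v^-}$ is absent at the root. Probabilities are included in $c_v$, and nonlinear convex costs can be moved into $G_v$. We call $x=(x_v)$ a policy and write $\mathrm{opt}$ for the optimal value. The depth and the branching of the tree are arbitrary, and complete recourse is not assumed.

Suppose that $G_v$ has a self-concordant barrier with complexity value $\vartheta_v$. Extending the work of Zhao [16], Chen and Mehrotra [3, Theorems 5.3–5.5] showed that these values accumulate to $\tilde\vartheta=\sum_v\vartheta_v\ge N$. Their short step algorithm reduces the barrier parameter from $\mu^0$ to $\epsilon$ in $O(\sqrt{\tilde\vartheta}\ln(\mu^0/\epsilon))$ first stage Newton iterations. Each iteration evaluates a Hessian and solves a linear system at every node. Even if the exact centering that they assume is free, the resulting bound with classical dense linear algebra is

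$$
O\big(\sqrt{\tilde\vartheta}\;Nd^3\ln(\mu^0/\epsilon)\big).
$$

We replace the factor $\sqrt{\tilde\vartheta}$ by a polylogarithmic one and remove the exact centering (Theorem 5.2). We start from the same kind of centered policy, and we assume that a point can be tested for membership in the domain of a barrier. The result follows from Theorem 5.1, which needs no barriers. Given separation oracles and a strictly feasible policy with inner and outer radii $r$ and $R$, that theorem reaches relative accuracy $\epsilon$ with

$$
\tilde O(NdL)\ \text{oracle calls}\quad\text{and}\quad \tilde O(Nd^3L)\ \text{operations},\qquad L=\ln\frac{2NR}{r\epsilon}.
$$

Throughout, $\tilde O$ hides a fixed power of $\ln(2NdL)$, and also of $\ln(2\tilde\vartheta)$ when barriers are used. Operations are exact real operations, including square roots.

Three lines of earlier work are closest to ours.

*Barrier methods.* Mehrotra and Ozevin [11] obtain an iteration bound that is independent of the number of scenarios, under a probabilistic assumption. Without such an assumption, running times nearly linear in $N$ come from the randomized small-treewidth solvers of Dong, Lee and Ye [6], Gu and Song [7], and Dong et al. [4]. Let $\omega$ be the matrix multiplication exponent. The bounds of [7] correspond to $d^{\omega}\sqrt\vartheta$ operations per node for semidefinite blocks with complexity value $\vartheta$, and to $d^{(\omega+3)/2}$ for linear programs. These methods evaluate barrier Hessians repeatedly. Our bound has no polynomial dependence on $\vartheta$, so it improves on $d^\omega\sqrt\vartheta$ by the factor $\sqrt\vartheta$, up to logarithms, under classical multiplication. Under fast multiplication the arithmetic improvement requires $\vartheta\gg d^{6-2\omega}$, which is $d^{3/2}$ for the exponent $9/4$ announced in [14]. We claim no arithmetic improvement below that threshold, or for linear programs.

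*Cutting plane methods.* For a single node, Vaidya's method [15] makes $\tilde O(dL)$ oracle calls. The randomized methods of Lee, Sidford and Wong [10] and Jiang et al. [8] do so with $\tilde O(d^3L)$ operations. Applied to the whole of (1), their cost is cubic in $N$. Our result extends the single node cost to every tree, linearly in $N$ and without randomization.

*Decomposable minimization.* Dong, Jiang, Lee, Padmanabhan and Ye [5] already obtain a number of oracle calls that is nearly linear in the sum of the block dimensions. Their method uses inner and outer approximations of each set, together with centroid computations, and does not give a running time nearly linear in $N$. What is new in Theorem 5.1 is that this oracle count is attained, up to logarithms, with $\tilde O(d^2)$ operations per call.

We borrow several ideas. Making progress from feasible as well as infeasible queries is the principle of [5], and accuracy certificates are due to Nemirovski, Onn and Rothblum [12]. Shallow cuts at an analytic center, with special treatment of a cut whose slack has doubled, are due to Atkinson and Vaidya [1]; analytic center cuts were applied to stochastic programs in [2]. Lazy rank one updates go back to Karmarkar [9]. Checks on dyadic time windows and updates of Schur complements along a separator tree are used in [6, 4].

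The difficulty is that cuts arrive one at a time, about $Nd$ of them per digit, and each can move the iterate at every node. The usual analysis of lazy updates bounds the squared movement in $q$ steps by $O(q^2)$, which is too weak for so many steps. For our algorithm the bound is linear in $q$ (Lemma 3.3). We must also find a node that yields a cut without querying the whole tree. A primal-dual formulation lets us do this by one descent.

Section 2 reduces (1) to finding a certificate. Section 3 gives the algorithm for that task, and Section 4 implements it on the tree. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Multistage Stochastic Convex Programs

### 2.1 Oracles and Normalization

Let $x^0$ satisfy the equations of (1). Suppose that each $G_v$ contains the Euclidean ball of radius $r$ about $x_v^0$ and lies in the ball of radius $R$ about $x_v^0$.

**Definition 2.1** *Given $\xi\in\mathbb R^{d_v}$, a $\tau$-oracle for $G_v$ either*

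*(i) returns a unit vector $a$ with $a^T(\xi'-\xi)\ge0$ for all $\xi'\in G_v$, or*

*(ii) asserts correctly that $\xi-x_v^0\in(1+\tau)(G_v-x_v^0)$.*

An ordinary separation oracle is a $\tau$-oracle for every $\tau\ge0$.

The case $c=0$ is trivial. Otherwise we translate and scale so that $x^0=0$, $q_v=0$, $R=1$ and $\|c\|=1$. Then $r\le1$ and $-\sqrt N\le\mathrm{opt}\le0$.

If a node $v$ has more than two children, we distribute them along a chain of copies of $v$. A copy has the set $G_v$, zero cost, and an equation making it equal to its parent. This at most doubles $N$ and makes every degree at most three. In Sections 2.2 and 4, $N$ refers to the enlarged tree.

Let $V$ be the subspace defined by the equations. An orthogonal projection onto $V$ takes $O(Nd^3)$ operations, by eliminating the nodes from the leaves upward as in a Newton step.

### 2.2 The Primal-Dual Certificate Problem

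**Definition 2.2** *Let $W$ be a Euclidean space, and suppose that a query $z_i\in W$ is answered by a vector $a_i\in W$ with $\|a_i\|\le1$. A $\delta$-certificate is a list of weights $p_i\ge0$ with $\sum_ip_i=1$ and*

$$
\sum_ip_i\langle a_i,u-z_i\rangle\le\delta\qquad\text{for all }u\in W,\ \|u\|\le1 .
$$

Fix $0<\epsilon\le1/2$ and $\tau\le\epsilon/(2\sqrt N)$. Put

$$
W=\Big\{(x,y,\zeta):\ x\in V,\ y\in V^\perp,\ \zeta\in\mathbb R^N,\ \textstyle\sum_v\zeta_v=0\Big\},
$$

$$
\chi=1+\frac{2\sqrt N}{r},\qquad \epsilon'=\frac{\epsilon r}{12N},\qquad\delta=\frac{\epsilon'}{6\chi}. \tag{2}
$$

We answer a query $z\in W$ as follows. Write $2\chi z=(x,y,\zeta)$. The *local gaps* $\gamma_v=y_v^Tx_v+\zeta_v$ sum to zero, so we can choose a node $v$ with $\gamma_v\le0$. We call its oracle at $x_v$ and define the affine function

$$
\ell(x',y',\zeta')=\begin{cases}a^T(x_v'-x_v)&\text{in case (i)},\\ c_v^T(x_v-x_v')+y_v'^Tx_v+\zeta_v'&\text{in case (ii)}.\end{cases} \tag{3}
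$$

In both cases $\ell(x,y,\zeta)\le0$ and $\|\nabla\ell\|\le3$. The answer to the query is the projection of $\nabla\ell/3$ onto $W$. As a linear function on $W$ it depends only on the variables of node $v$, so the projection is never formed.

**Theorem 2.1** *A $\delta$-certificate for $k$ such answers yields a feasible policy $\hat x$ with $c^T\hat x\le\mathrm{opt}+\epsilon$, in $O(kd+Nd^3)$ operations.*

**Proof:** For $u\in W$ we have $\ell_i(2\chi u)\le6\chi\langle a_i,u-z_i\rangle$. Hence

$$
\sum_ip_i\ell_i\le\epsilon'\quad\text{on the ball of radius }2\chi\text{ in }W. \tag{4}
$$

Let $\pi_v$ be the total weight of the type (ii) answers at node $v$, and let $b_v$ be the weighted sum of their query points. By convexity, $b_v\in(1+\tau)\pi_vG_v$. Write $b=b^V+b^\perp$ with $b^V\in V$ and $b^\perp\in V^\perp$. Write $\pi=\bar\pi\mathbf 1+\pi^\perp$, where $\bar\pi$ is the mean of the $\pi_v$. Set

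$$
e=\|b^\perp\|+\|\pi^\perp\|,\qquad\theta=(1+\tau)\bar\pi+2e/r,\qquad\hat x=b^V/\theta .
$$

We first bound $\theta$ from below. A type (i) function has $\ell(0)\ge r$, because $-ra\in G_v$. The type (ii) functions contribute $c^Tb\ge-2N\bar\pi$ at the origin. So (4) gives $r(1-N\bar\pi)-2N\bar\pi\le r/2$, and therefore $\theta\ge\bar\pi\ge r/(6N)$.

Next,

$$
b_v^V\in\big((1+\tau)\pi_v+\|b^\perp\|/r\big)G_v\subseteq\theta G_v ,
$$

so $\hat x$ is feasible.

Finally, let $x^*$ be optimal and evaluate (4) at $(x^*,\ \chi b^\perp/\|b^\perp\|,\ \chi\pi^\perp/\|\pi^\perp\|)$, reading $0/0$ as $0$. This point lies in $W$ and has norm at most $2\chi$. The type (i) functions are non-negative there, so

$$
c^Tb-\sum_v\pi_vc_v^Tx_v^*+\chi e\le\epsilon'.
$$

We have $c^Tb\ge\theta c^T\hat x-\|b^\perp\|$ and $\sum_v\pi_vc_v^Tx^*_v\le\bar\pi\,\mathrm{opt}+\|\pi^\perp\|$. It follows that

$$
\theta(c^T\hat x-\mathrm{opt})\le\epsilon'+(\theta-\bar\pi)\sqrt N-(\chi-1)e=\epsilon'+\tau\bar\pi\sqrt N .
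$$

Dividing by $\theta$ gives $c^T\hat x-\mathrm{opt}\le6N\epsilon'/r+\tau\sqrt N\le\epsilon$. □

## 3 An Analytic Center Algorithm for the Certificate Problem

In this section $W$ is any Euclidean space of dimension at most $n$, $0<\delta\le1/2$, and the answers $a_i$ are arbitrary vectors of norm at most one.

### 3.1 The Barrier Model and the Algorithm

Let $H_0$ be a sufficiently large absolute constant. The constants in $O(\cdot)$ in the lemmas below are absolute and do not depend on $H_0$. Let $H$ be the least integer with $H\ge H_0$ and $2^H\ge nH^{37}\ln(2/\delta)$, and set

$$
J=2^H,\qquad\eta=H^{-7},\qquad\beta=5H\eta,\qquad\sigma=H^{-17},\qquad\Lambda=3J/\delta . \tag{5}
$$

Thus $J$ is $n\ln(2/\delta)$ times a polylogarithmic factor, and $\beta^3=O(H^{-18})$.

A *cut* $i$ consists of a vector $g_i=\lambda_ia_i$ with $\lambda_i>0$, a weight $w_i\in[1,2]$, and a stored slack $\bar s_i>0$. Define

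$$
s_i(z)=1+\langle g_i,z-z_i\rangle,\qquad\rho_i(z)=\frac{s_i(z)}{\bar s_i}-1,\qquad m_i(z)=w_i\Big(-\ln\bar s_i-\rho_i(z)+\tfrac12\rho_i(z)^2\Big).
$$

The function $m_i$ is the quadratic Taylor model of $-w_i\ln s_i$ at $\bar s_i$. In particular,

$$
m_i=-w_i\ln s_i+O(\beta^3)\qquad\text{when }|\rho_i|\le\beta. \tag{6}
$$

The iterate $z$ is always the minimizer of

$$
\Phi(z)=\tfrac12\|z\|^2+\sum_im_i(z),\qquad\text{whose Hessian is}\quad M=I+\sum_i\frac{w_i}{\bar s_i^2}\,g_ig_i^T .
$$

At the iterate put $f_i=w_i(1-\rho_i)/\bar s_i$. Then

$$
z=\sum_if_ig_i,\qquad f_is_i=w_i(1-\rho_i^2). \tag{7}
$$

The first identity gives

$$
\mathrm{res}:=\max_{\|u\|\le1}\sum_if_i\langle g_i,u-z_i\rangle=\|z\|-\|z\|^2+\sum_if_i(s_i-1). \tag{8}
$$

Time $j$ means the end of step $j$, and a superscript indicates time. A step *touches* the cut that it creates or changes. A cut is *quiet* in the window $(j,j']$ if it exists at time $j$ and is not touched in steps $j+1,\dots,j'$.

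---

**Algorithm 1** Analytic center algorithm with one change per step

**Initialize.** There are no cuts, $z=0$, and the lists $\mathcal L_0,\dots,\mathcal L_{H-1}$ are empty.

**for** $j=1,\dots,J$

1. Perform the first applicable action below, if there is one.
   - **Refresh.** If some list is non-empty, remove an entry $i$ from the non-empty list of least index, and set $\bar s_i:=s_i(z)$.
   - **Weaken.** If some cut has $w_i>1$ and $\bar s_i\ge2$, choose one and set $\bar s_i:=s_i(z)$ and $w_i:=w_i-\sigma$.
   - **Insert.** If there is no earlier insertion, or the last one was at least $1/\sigma$ steps ago, query $z_i:=z$. Create a cut with $\lambda_i=\min\{\Lambda,\ H^{-9}/\|a_i\|_{M^{-1}}\}$, $w_i=2$ and $\bar s_i=1$. (If $a_i=0$, take $\lambda_i=\Lambda$.)
2. Let $z$ minimize the new $\Phi$.
3. If $\mathrm{res}<0$, or a cut with $\lambda_i=\Lambda$ was just inserted, stop. Return weights $p_i$ proportional to $f_i\lambda_i$.
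4. For each $l<H$ such that $2^l$ divides $j$, append a *batch* to $\mathcal L_l$. It consists of the cuts that are quiet in $(j-2^l,j]$ and satisfy $|\rho_i(z^j)-\rho_i(z^{j-2^l})|>\eta$.

---

**Theorem 3.1** *Algorithm 1 stops within $J$ steps and returns a $\delta$-certificate.*

We prove the theorem in Section 3.3, after four lemmas.

### 3.2 Properties of the Iterates

We call a time *regular* if, at that time, $\mathrm{res}\ge0$ and $|\rho_i|\le\beta$ for all cuts. Time $0$ is regular.

**Lemma 3.1** *If time $j-1$ is regular, then $\|z^j-z^{j-1}\|_{M^j}=O(H^{-9})$, and*

$$
\min\Phi^j-\min\Phi^{j-1}=O(H^{-18})+\begin{cases}\sigma\ln s_i(z^{j-1})&\text{if step } j\text{ weakens cut } i,\\0&\text{otherwise.}\end{cases}
$$

**Proof:** Let $g=\nabla\Phi^j(z^{j-1})$ and $\varsigma=\|g\|_{(M^j)^{-1}}$. The step has $M^j$-norm $\varsigma$, and $\min\Phi^j=\Phi^j(z^{j-1})-\varsigma^2/2$.

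An insertion leaves the value at $z^{j-1}$ unchanged and has $g=-2g_i$. Since $M^j\succeq M^{j-1}$, we get $\varsigma\le2H^{-9}$.

Now suppose that cut $i$ is refreshed or weakened. Let $s,\rho,w$ be its values at time $j-1$, and let $w'$ be its new weight. By (6), the value at $z^{j-1}$ changes by $(w-w')\ln s+O(\beta^3)$. By (7), $g=(w(1-\rho^2)-w')g_i/s$. Since $M^j\succeq g_ig_i^T/s^2$, we get $\varsigma\le\sigma+2\beta^2=O(H^{-12})$. □

**Lemma 3.2** *If times $0,\dots,t$ are regular, then $|\ln s_i|=O(H)$ for every cut at each of these times.*

**Proof:** At a regular time $f_i>0$. From (7), (8) and $\mathrm{res}\ge0$ we obtain

$$
\|z\|^2-\|z\|+\sum_if_i\le2J .
$$

Hence $\|z\|^2=O(J)$ and $f_i=O(J)$. By (7), $1/s_i=O(J)$.

For the upper bound, let cut $i$ be inserted in step $j\le j'\le t$, and put $h=z^{j'}-z_i$. We use the cuts and their data at time $j-1$, when the iterate is $z_i$. By (7),

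$$
\sum_kf_ks_k(z^{j'})=\sum_kf_ks_k(z_i)+\langle z_i,h\rangle=O(J).
$$

All the slacks in this identity are positive, and $f_k\ge1/(2\bar s_k)$. Therefore

$$
\sum_k\frac{|\langle g_k,h\rangle|}{\bar s_k}\le\sum_k\frac{s_k(z^{j'})+s_k(z_i)}{\bar s_k}=O(J).
$$

It follows that $\|h\|_{M^{j-1}}=O(J)$, and so $s_i(z^{j'})\le1+H^{-9}\|h\|_{M^{j-1}}=O(J)$. □

For a window $(j,j']$, let $h=z^{j'}-z^j$ and define its *energy*

$$
\mathcal E(j,j')=\|h\|^2+\sum_{i\text{ quiet}}\frac{w_i}{\bar s_i^2}\langle g_i,h\rangle^2 .
$$

**Lemma 3.3** *If times $0,\dots,j'$ are regular, then $\mathcal E(j,j')=O(H^{-16})\,(j'-j)$ for all $j<j'$.*

**Proof:** Let $q=j'-j$, and let $\nu$ be the number of insertions in the window. Since $\nabla\Phi^j(z^j)=0$,

$$
\min\Phi^{j'}-\min\Phi^j=\Phi^{j'}(z^{j'})-\Phi^j(z^j)-\langle\nabla\Phi^j(z^j),h\rangle .
$$

We expand the right side term by term. The term $\frac12\|z\|^2$ and the quiet cuts contribute exactly $\frac12\mathcal E(j,j')$. Hence

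$$
\min\Phi^{j'}-\min\Phi^j=\tfrac12\mathcal E(j,j')+\sum_{i\text{ old, touched}}D_i+\sum_{i\text{ new}}m_i^{j'}(z^{j'}), \tag{9}
$$

where $D_i=m_i^{j'}(z^{j'})-m_i^j(z^j)+f_i^j\,(s_i(z^{j'})-s_i(z^j))$.

Put $\xi=s_i(z^{j'})/s_i(z^j)>0$, and let $\rho$ be the value of $\rho_i$ at time $j$. By (6) and (7),

$$
D_i=(w_i^j-w_i^{j'})\ln s_i(z^{j'})+w_i^j\big[(1-\rho^2)(\xi-1)-\ln\xi\big]+O(\beta^3).
$$

Minimizing the bracket over $\xi>0$ gives

$$
(1-\rho^2)(\xi-1)-\ln\xi\ \ge\ \rho^2+\ln(1-\rho^2)\ \ge\ -\rho^4 . \tag{10}
$$

At most $q$ cuts are touched, and their weights fall by at most $\sigma q$ in total. Lemma 3.2 therefore gives $\sum D_i\ge-O(\sigma H+\beta^3)q$. It also shows that each new cut contributes at least $-O(H)$ to (9). By Lemmas 3.1 and 3.2, the left side of (9) is at most $O(\sigma H)q$. Thus

$$
\mathcal E(j,j')=O(H^{-16}q+H\nu).
$$

Since $\nu\le1+\sigma q$, this proves the lemma when $\nu=0$ or $q\ge1/\sigma$.

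In the remaining case $\nu=1$. Split the window into the insertion step and the parts before and after it. The two parts contain no insertion, and the step has energy $O(H^{-18})$ by Lemma 3.1. A cut that is quiet in the window is quiet in all three pieces. Hence $\mathcal E(j,j')$ is at most three times the sum of the three energies. □

**Lemma 3.4** *At every time reached by the algorithm, including the time at which it stops, $|\rho_i|\le\beta$ for all cuts. Every batch appended to $\mathcal L_l$ has at most $2^l/(2H)$ entries.*

**Proof:** We use induction on time. Suppose that step $t$ is performed and that the first claim holds at all earlier times. Then times $0,\dots,t-1$ are regular. By Lemma 3.3, a batch appended to $\mathcal L_l$ at one of these times has at most

$$
\mathcal E/\eta^2=O(H^{-2})2^l\le2^l/(2H)
$$

entries. The same estimate applies at time $t$ once that time is known to be regular.

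We claim that a batch appended to $\mathcal L_l$ at time $j$ is removed by time $j+2^l$, provided that $j+2^l\le t$. We argue by induction on this deadline. Earlier batches in $\mathcal L_0,\dots,\mathcal L_l$ have deadlines at most $j$, so these lists are empty just before the batches of time $j$ are appended. At times $j,\dots,j+2^l-1$ they receive at most $(l+1)2^l/(2H)\le2^l/2$ entries in total. Every step that begins with $\mathcal L_l$ non-empty removes one of these entries. This proves the claim.

Now fix a cut $i$, last touched in step $t_0\le t$. Its model has $\rho_i(z^{t_0-1})=0$. By Lemma 3.1, each of the steps $t_0,\dots,t$ changes $\rho_i$ by at most $\eta$.

Call a dyadic window $(j-2^l,j]\subseteq(t_0,t]$, with $2^l$ dividing $j$, *admissible* if $l=0$ or $j+2^l\le t$. Over an admissible window $\rho_i$ changes by at most $\eta$. For $l=0$ we have just seen this. For $l>0$, a larger change would put $i$ in a batch, and $i$ would be touched again by time $t$.

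The maximal admissible windows partition $(t_0,t]$. The dyadic parent of a maximal window $(j-2^l,j]$ is not admissible. Either that parent starts before $t_0$, which happens for at most one such window of each length, or $t-3\cdot2^l<j\le t$. So there are at most four maximal windows of each length, and at most $H$ lengths. Hence $|\rho_i(z^t)|\le(4H+1)\eta\le\beta$. □

### 3.3 Complexity

**Proof of Theorem 3.1:** Suppose first that the algorithm stops. By Lemma 3.4 all $f_i$ are positive. The maximum of the left side in Definition 2.2 equals $\mathrm{res}/\sum_if_i\lambda_i$, so we are done if $\mathrm{res}<0$. Otherwise the new cut has $f_i\lambda_i\ge\Lambda$, while (7) and (8) give $\mathrm{res}\le3J$. The ratio is then at most $\delta$.

Suppose now that the algorithm completes $J$ steps without stopping, so that all times are regular. Inequality (10) with $\xi=1/s_i$ gives $-w_i\ln s_i\le f_i(1-s_i)+2\beta^4$. Using (6), (8) and $\mathrm{res}\ge0$ at time $J$, we obtain

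$$
\begin{aligned}
\min\Phi^J&\le\tfrac12\|z\|^2+\sum_if_i(1-s_i)+O(H^{-18}J)\\
&\le\|z\|-\tfrac12\|z\|^2+O(H^{-18}J)\ \le\ \tfrac12+O(H^{-18}J).
\end{aligned}
$$

A cut has slack at least $2(1-\beta)\ge3/2$ when it is weakened. If there are $k$ weakening steps, Lemma 3.1 gives

$$
\min\Phi^J\ge k\sigma\ln(3/2)-O(H^{-18}J).
$$

Comparing the two bounds gives $k=O(J/H)\le J/8$.

By Lemma 3.4 there are at most $J/2$ refresh steps. So at least $J/4$ steps neither refresh nor weaken. Each of these is an insertion or comes fewer than $1/\sigma$ steps after one. Hence at least $\sigma J/4$ cuts are inserted. At most $\sigma k\le\sigma J/8$ of them reach weight $1$. Let $\mathcal K$ be the set of the others, so that $|\mathcal K|\ge\sigma J/8$.

When $i\in\mathcal K$ is inserted, no weakening is applicable. Every earlier $i'\in\mathcal K$ therefore has $\bar s_{i'}<2$, and just before the insertion

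$$
M\succeq A_i:=I+\tfrac14\sum_{i'\in\mathcal K,\ i'<i}g_{i'}g_{i'}^T .
$$

Since $\lambda_i<\Lambda$, we have $\|g_i\|^2_{A_i^{-1}}\ge\|g_i\|^2_{M^{-1}}=H^{-18}$ and $\|g_i\|\le\Lambda$. The determinant formula for rank one updates gives

$$
\big(1+\tfrac14H^{-18}\big)^{|\mathcal K|}\le\det\Big(I+\tfrac14\sum_{i\in\mathcal K}g_ig_i^T\Big)\le(1+J\Lambda^2)^n .
$$

Thus $J=O(nH^{35}\ln(J\Lambda))=O(nH^{36}\ln(2/\delta))$. For large $H_0$ this contradicts the choice of $H$. □

## 4 The Quadratic Recourse Tree

We return to the space $W$ of Section 2.2 and take $n=N(d+1)$, so that $\log_2N\le H$. Each term of $\Phi$ depends on the variables $z_v$ of one node. We use this to run Algorithm 1 without writing down the whole iterate.

### 4.1 A Basis Adapted to the Scenario Tree

A tree with $k\ge2$ nodes and degrees at most three has an edge whose removal leaves two parts of size at most $5k/6$: take the edge from a centroid to its largest branch. Repeated splitting gives a binary tree $\mathcal H$ of height $O(\ln 2N)$. Its vertices are connected sets of scenario nodes, called *pieces*, and its leaves are single nodes.

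**Lemma 4.1** *In $O(Nd^3\ln2N)$ operations we can compute a basis of $W$ and assign at most $2d+1$ basis vectors to each piece, so that every basis vector vanishes outside its piece.*

**Proof:** We treat the three factors of $W$ separately.

The rows of the equations in (1) form a basis of $V^\perp$, because each $Q_v$ has full row rank. We assign the rows of an edge to the piece that is split at this edge. The rows of the root equation go to the piece consisting of the root.

For the factor $\sum_v\zeta_v=0$, a piece with parts $P_1,P_2$ receives the vector $\mathbf 1_{P_1}/|P_1|-\mathbf 1_{P_2}/|P_2|$. These $N-1$ vectors are non-zero and orthogonal.

Let $V(P)$ be the space of vectors in $V$ that vanish outside $P$. A single node $v$ receives a basis of $V(\{v\})$. Suppose that $P$ is split at the edge $(v,v^-)$. This is the only edge between the parts, so the map $x\mapsto Q_vx_v$ on $V(P)$ has kernel $V(P_1)\oplus V(P_2)$. We assign to $P$ at most $d$ vectors of $V(P)$ whose images form a basis of the range. By induction on pieces, the assigned vectors form a basis of $V$.

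To compute these vectors, root $P$ at $v$ and set the variables outside $P$ to zero. An upward pass finds, at each node, the subspace of values that extend to the part of $P$ below it. We choose the required values at $v$, and a downward pass extends them. Each pass solves $O(1)$ linear systems of size $O(d)$ per node, so the cost is $O(|P|d^3)$. □

### 4.2 Properties of the Quadratic Recourse Functions

Below each piece $\{v\}$ we attach a leaf for the term $\frac12\|z_v\|^2$. We also attach a complete binary tree of height $H$, whose leaves hold the terms $m_i$ of the cuts at $v$. Unused leaves hold the zero function, and vertices are created only when needed. The extended tree has height $O(H)$.

Let $u$ be the coordinate vector of $z$ in the basis of Lemma 4.1, with one extra coordinate fixed at $1$. For a vertex $\alpha$, let $E=E(\alpha)$ index the basis vectors assigned to $\alpha$. Let $F=F(\alpha)$ index those assigned to its proper ancestors, together with the extra coordinate. Then $|E|+|F|\le D$ for some $D=O(dH)$.

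The term at a leaf has the form $\frac12u_F^TS_\alpha u_F$, with $S_\alpha$ symmetric. At any other vertex, let $K$ be the sum of the matrices $S$ of its children, and define

$$
P_\alpha=K_{EE}^{-1},\qquad X_\alpha=P_\alpha K_{EF},\qquad U_\alpha=\begin{pmatrix}-X_\alpha\\I\end{pmatrix},\qquad S_\alpha=U_\alpha^TKU_\alpha . \tag{11}
$$

When $E$ is empty, $U_\alpha=I$.

By induction, $\frac12u_F^TS_\alpha u_F$ is the recourse function of $\alpha$. That is, it is the minimum of the sum of the terms below $\alpha$, taken over the coordinates assigned to $\alpha$ and its descendants. The corresponding basis vectors are independent and supported in the piece, and the sum contains $\frac12\|z_v\|^2$ for every node of the piece. Hence $K_{EE}$ is positive definite.

At the minimizer of $\Phi$ we have $u_{E\cup F}=U_\alpha u_F$. Any block $z_v$, and any slack, can therefore be read by one descent in $O(HD^2)$ operations.

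We also track three sums of local quadratic functions:

$$
\sum_v\gamma_v,\qquad\sum_v\|z_v\|^2,\qquad\sum_if_i(s_i-1). \tag{12}
$$

For each sum, a leaf stores the matrix $\Gamma_\alpha$ of its own term. Any other vertex stores $\Gamma_\alpha=U_\alpha^T\Sigma U_\alpha$, where $\Sigma$ is the sum of the matrices $\Gamma$ of its children. At the minimizer, $u_F^T\Gamma_\alpha u_F$ is the part of the sum that lies below $\alpha$.

**Lemma 4.2** *After one cut is touched, all these matrices can be updated in $O(H^2D^2)$ operations, and their previous versions remain accessible.*

**Proof:** The terms of cut $i$ are quadratic forms in $s_i$ and the extra coordinate. So each matrix at its leaf changes by a known matrix of rank at most two. Only the ancestors of this leaf are affected.

At such an ancestor let $K'=K+YZ^T$, where $Y$ and $Z$ have two columns. Put

$$
\hat Y=U^TY,\qquad\hat Z=U^TZ,\qquad C=(I+Z_E^TPY_E)^{-1}.
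$$

The inverse exists because $\det(I+Z_E^TPY_E)=\det K'_{EE}/\det K_{EE}$. Then

$$
P'=P-PY_ECZ_E^TP,\qquad X'=X+PY_EC\hat Z^T,\qquad S'=S+\hat YC\hat Z^T .
$$

The first formula is Woodbury's. The second follows from $K'_{EF}=K'_{EE}X+Y_E\hat Z^T$, and the third from $S'-S=U^T(K'-K)U'$. These updates cost $O(D^2)$, and the change passed to the parent again has rank at most two.

For the sums (12),

$$
\Gamma'-\Gamma=U'^T(\Sigma'-\Sigma)U'+(U'-U)^T\Sigma U'+U^T\Sigma(U'-U).
$$

The number of columns in a factorization of this change grows by at most four per level. It is thus $O(H)$, and the cost is $O(HD^2)$ per vertex.

We write the new matrices into new records along the path. These records point to the unchanged subtrees, and the old root still gives access to the old version. □

**Theorem 4.1** *With the answers (3), Algorithm 1 can be carried out in $O(ND^3+JH^2D^2)$ operations and at most $J$ oracle calls.*

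**Proof:** The basis and the initial matrices cost $O(ND^3)$. The set of cuts eligible for weakening changes only at a touched cut, so we maintain it directly. Lemma 4.2 covers the update of $\Phi$, and $\mathrm{res}$ is obtained from (8) and the sums (12) at the root.

An insertion needs a node with $\gamma_v\le0$. The sum of the local gaps is zero, so we find one by repeatedly descending to a child piece with a non-positive sum. To obtain $\|a_i\|_{M^{-1}}$, we temporarily place the linear term $\langle a_i,\cdot-z_i\rangle$ in an unused leaf. This is a rank two update, and it lowers $\min\Phi$ by $\frac12\|a_i\|^2_{M^{-1}}$. We read the decrease at the root.

It remains to compute the batch of a window $(j,j']$ of length $q$. We descend in versions $j$ and $j'$ simultaneously. Call a vertex *clean* if no leaf below it was touched in the window; its record is then shared by the two versions. At a clean vertex put $\Delta=u_F^{j'}-u_F^j$. The extra coordinate of $\Delta$ is zero, and the maps $U$ below the vertex agree in the two versions. By (11), $\Delta^TS_\alpha\Delta$ is exactly the contribution to $\mathcal E(j,j')$ of the leaves below $\alpha$.

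We expand every vertex that is not clean, and every clean vertex whose contribution exceeds $\eta^2$. Since $w_i\ge1$, this search reaches every cut of the batch. We test each quiet cut reached directly. By Lemma 3.3, at most $q+\mathcal E(j,j')/\eta^2\le2q$ vertices are expanded at each depth. The window therefore costs $O(qHD^2)$, and all dyadic windows together cost $O(JH^2D^2)$.

At termination, one descent per cut gives the weights $p_i$. □

## 5 Complexity of the Multistage Problem

### 5.1 Sets Given by Separation Oracles

**Theorem 5.1** *Let $x^0$ satisfy the equations of (1). Suppose that every $G_v$ contains the ball of radius $r$ about $x_v^0$ and lies in the ball of radius $R$ about it, where $x^0$, $r$ and $R$ are given. Let $0<\epsilon\le1/2$, and let each $G_v$ have a $\tau$-oracle with $\tau=\epsilon/(3\sqrt N)$. Put $L=\ln(2NR/(r\epsilon))$. Then a deterministic algorithm finds a feasible policy $\hat x$ with*

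$$
c^T\hat x\le\mathrm{opt}+\epsilon R\|c\|,
$$

*using $\tilde O(NdL)$ calls to the node oracles in total and $\tilde O(Nd^3L)$ further operations.*

**Proof:** Normalize as in Section 2.1. The enlarged tree has at most $2N$ nodes, so $\tau$ meets the requirement of Section 2.2. The parameter $\delta$ in (2) satisfies $\ln(2/\delta)=O(L)$. Hence $J=\tilde O(NdL)$ and $D=\tilde O(d)$. Theorems 3.1 and 4.1 produce a $\delta$-certificate within the stated bounds, and Theorem 2.1 converts it into $\hat x$. □

### 5.2 Sets Given by Self-Concordant Barriers

Let $B$ be a non-degenerate self-concordant barrier for a compact convex set $G$, with complexity value $\vartheta$. Write $\|h\|_x^2=h^T\nabla^2B(x)h$. We use the following standard facts [13, Chapter 4]. First, $\vartheta\ge1$, and complexity values add under products of sets. Second, if $x\in\operatorname{int}G$ and $\|h\|_x<1$, then $x+h\in\operatorname{int}G$. Third, for $x,x'\in\operatorname{int}G$, $\xi\in G$ and all $h$,

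$$
|\nabla B(x)^Th|\le\sqrt\vartheta\,\|h\|_x,\qquad\nabla B(x)^T(\xi-x)\le\vartheta, \tag{13}
$$

$$
(\nabla B(x')-\nabla B(x))^T(x'-x)\ge\frac{\|x'-x\|_x^2}{1+\|x'-x\|_x}. \tag{14}
$$

Now let $B=\sum_vB_v$ be the sum of the node barriers. We assume that a strictly feasible policy $x^0$ and a number $\mu^0>0$ are given, with

$$
\big|(c/\mu^0+\nabla B(x^0))^Th\big|\le\tfrac15\|h\|_{x^0}\qquad\text{for all }h\in V. \tag{15}
$$

This says that the Newton decrement of the barrier problem is at most $1/5$. The algorithms of [3] start with a first stage decrement of at most $(2-\sqrt3)/2<1/5$ and center the later stages exactly. That policy satisfies (15): exact partial minimization replaces the Hessian by its Schur complement, and the two decrements coincide. A *domain test* decides whether a point lies in $\operatorname{int}G_v$.

**Theorem 5.2** *Let each $G_v$ have a non-degenerate self-concordant barrier $B_v$ with known complexity value $\vartheta_v$. Suppose that (15) holds and that $0<\epsilon\le\mu^0/2$. Then a deterministic algorithm finds a feasible policy $\hat x$ with $c^T\hat x\le\mathrm{opt}+\epsilon$, using*

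- *one Hessian evaluation at each node,*
- *$\tilde O(Nd\ln(\mu^0/\epsilon))$ gradient evaluations and domain tests of node barriers in total, and*
- *$\tilde O(Nd^3\ln(\mu^0/\epsilon))$ further operations.*

*The hidden factors are polylogarithmic in $d$, $\tilde\vartheta$ and $\ln(\mu^0/\epsilon)$.*

**Proof:** Evaluate and factor $\nabla^2B_v(x_v^0)$, and change coordinates at each node so that $x_v^0=0$ and this Hessian is the identity. Then each $G_v$ contains the unit ball. Replace $c$ by its projection onto $V$, which does not change the objective on the feasible set. By (13) and (15), $\|c\|\le2\mu^0\sqrt{\tilde\vartheta}$.

We first bound an optimal policy $x^*$. Since $c^Tx^*\le0$, (15) gives $\nabla B(0)^Tx^*\ge-\|x^*\|/5$. Applying (13) and (14) at $x^*/2$, we obtain

$$
2\tilde\vartheta\ \ge\ \nabla B(x^*/2)^Tx^*\ \ge\ \nabla B(0)^Tx^*+\frac{\|x^*\|^2}{2+\|x^*\|}\ \ge\ \tfrac45\|x^*\|-2 .
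$$

So $\|x^*\|\le R:=5\tilde\vartheta$. We may therefore intersect every $G_v$ with the ball of radius $R$ without changing $\mathrm{opt}$.

Next we build a $\tau$-oracle for this intersection, for $0<\tau<1$. Let $\xi$ be the query. If $\|\xi\|>R$, we return $-\xi/\|\xi\|$. Otherwise, if $\xi/(1+\tau)\in\operatorname{int}G_v$, we give answer (ii).

In the remaining case $t^*\xi$ lies on the boundary of $G_v$ for some $t^*\in[1/R,\ 1/(1+\tau)]$. Let $\varphi(t)=B_v(t\xi)$. The second standard fact gives $\varphi''(t)\ge(t^*-t)^{-2}$ for $0\le t<t^*$. Integrating and using (13),

$$
\varphi'(t)\ \ge\ \frac1{t^*-t}-\frac1{t^*}+\varphi'(0)\ \ge\ \frac1{t^*-t}-2R\sqrt{\vartheta_v}.
$$

Put $C=\vartheta_v+2R\sqrt{\vartheta_v}$ and $t_k=1-(1+1/C)^{-k}$. The largest $k\ge0$ with $t_k<t^*$ is $O(C\ln(2/\tau))$. Bisection on $k$ finds it with $O(\ln(C\ln(2/\tau)))$ domain tests. For $t=t_k$ we have $t^*-t\le(1-t)/C$, and hence

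$$
\nabla B_v(t\xi)^T(\xi-t\xi)=(1-t)\varphi'(t)\ge C-2R\sqrt{\vartheta_v}=\vartheta_v .
$$

By (13), the non-zero vector $-\nabla B_v(t\xi)$, after normalization, is a valid answer (i).

We now apply Theorem 5.1 with $r=1$, $R=5\tilde\vartheta$ and relative accuracy $\epsilon/(10\mu^0\tilde\vartheta^{3/2})$. The resulting policy has error at most $\epsilon$. Since $N\le\tilde\vartheta$, we have $L=O(\ln(\tilde\vartheta\mu^0/\epsilon))$. Each oracle call uses at most one gradient and $O(\ln(\tilde\vartheta L))$ domain tests, which gives the stated bounds. □

## 6 Conclusions And Future Work

Complexity values add over a scenario tree, but the work needed to solve the problem depends on their sum only through logarithms. From a centered policy, a digit of accuracy costs $\tilde O(d)$ first order evaluations and $\tilde O(d^3)$ operations per node on average, for any depth and any branching. Barriers serve only to scale the variables and to produce cuts.

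The improvement concerns total work. Our algorithm takes $\tilde O(Nd)$ inexpensive sequential steps per digit, so it does not reduce the number of parallel rounds. Its output is feasible and nearly optimal, but need not lie near the central path. The powers of $H$ in (5) are large and have not been optimized, and we have not analyzed finite precision. It would be useful to reduce these powers, and to determine whether cuts at distant nodes can be processed in parallel without increasing the total work.
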